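# Exact Generalisation Benefit for Deep Convolutions over Large Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariance to a finite group $G$ is often said to be worth $|G|$ times more data. We determine when this is exactly right for deep group convolutional networks trained by gradient descent, with Gaussian inputs and a random equivariant target. Let the numbers of channels and of examples both be proportional to $m$, and let $\operatorname{cp}(G)$ be the probability that two random elements of $G$ commute. If $\operatorname{cp}(G)/m\to0$, the equivariant network has the same limiting test risk as a fully connected network trained on $|G|$ times as many independent examples. This condition is also necessary. Neither the number of channels nor the number of examples has to grow: over a large symmetric group, the equivalence holds with one channel and one example. For translation groups with a fixed number of channels the risk converges to a limit that is, in general, different. The results rest on a dichotomy for diagrams built from convolutions and pointwise products.

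## 1 Introduction

An equivariant model that sees an example has, in effect, seen its whole orbit. This suggests that $n$ examples should do the work of $n|G|$. However, the points of an orbit are all functions of the same example, and they are processed by weights that are copies of one another. A deep network reuses both at every step of training.

Elesedy and Zaidi (2021) calculated the generalisation benefit of equivariance for linear least squares and asked for an analysis of group convolutions. The difficulty with convolutions is that the group is large. It can have far more elements than there are channels or examples, so most of the size of the network comes from repeated weights. A limit in which the group is fixed and the number of channels grows does not describe this situation.

This paper allows the group to vary arbitrarily. We find that an orbit can be exchanged for $|G|$ independent examples for two separate reasons. One is that there are many channels. The other is that the elements of the group rarely commute. If neither holds, the exchange fails already for a linear model.

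### 1.1 Our Contributions

Our main result is Theorem 7. Fix the depth, a smooth activation, the learning rate and the number of gradient steps. Let the number of examples $n$ and the number of channels in each layer be fixed multiples of $m$. We compare the test risks of

- an equivariant network trained on $n$ examples, $R_{\rm eq}$;
- a fully connected network trained on the orbits of those examples, $R_{\rm aug}$;
- a fully connected network trained on $n|G|$ independent examples, $R_{\rm iid}$.

The three networks have the same number of neurons and the same non-linear equivariant target. Every layer is trained, and the updates are on the same scale as the initial weights. We prove that there is a number $R_\infty$, independent of the group, such that

$$
\frac{\operatorname{cp}(G)}{m}\to0\quad\Longrightarrow\quad R_{\rm eq},\ R_{\rm aug},\ R_{\rm iid}\to R_\infty\ \text{ in }L^1 .
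$$

Theorem 10 shows that the condition is necessary. Theorem 11 treats ordinary convolutions with a fixed number of channels. Their risk also converges as the domain grows, to a limit that does not depend on the shape or dimension of the domain.

Section 4 contains the group theory, and Section 5 turns it into a limit theorem for non-linear computations with weight-tied random matrices. Section 6 applies this to learning. Section 7 discusses what our assumptions leave open.

## 2 Related Work

**Learning and Generalisation.** Group convolutional networks were developed by Cohen and Welling (2016). The strict benefit of Elesedy and Zaidi (2021) was extended to kernel methods by Elesedy (2021). Gains in effective sample size are established for invariant random features and kernels by Mei et al. (2021), who allow certain growing groups, and for kernel regression by Bietti et al. (2021) and Tahmasebi and Jegelka (2023). Sahraee-Ardakan et al. (2021) give asymptotics for ridge regression with cyclic convolutions. In all of these analyses the features are fixed.

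Equivariant architectures are compared with data augmentation at infinite width by Misof et al. (2025), in the kernel regime, and by Maass and Fontbona (2024), in the mean-field regime. Waber et al. (2026) prove a polynomial separation in sample complexity for feature learning in symmetric multi-index models. We know of no earlier work that gives an exact exchange rate for trained deep networks uniformly over groups, or with boundedly many channels and examples.

**Random Matrices and Diagrams.** The closest mathematical precedents are linear. The spectrum of one random convolution operator is found by Meckes (2012) for abelian groups and by Adamczak (2021) in general. Adamczak shows that the classical limit laws return when the irreducible representations are large. Mulase and Yu (2005) express Gaussian integrals over group algebras through surface groups, and the orbifold equivalence of Bershadsky and Johansen (1998) is a related idea for matrix models. Entrywise non-linearities mix the irreducible representations and produce diagrams that are not surfaces.

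For matrices with independent entries, moment expansions of entrywise functions appear in Pennington and Worah (2017) and Benigni and Péché (2021). We borrow the idea of writing training as a program from Yang and Hu (2021), although our non-linearities act on matrices as large as the weights. The fusion rules of Section 4 are standard (Coecke and Duncan, 2011). Lemma 3 adapts the input-output argument of Mingo and Speicher (2012).

## 3 Preliminaries

**Notation and Technicalities.** Throughout, $G$ is a finite group with identity $1$. For independent uniform $g,h\in G$ put

$$
\operatorname{cp}(G)=\mathbb P(gh=hg),\qquad \iota(G)=\mathbb P(g^2=1).
$$

Both are at least $1/|G|$. Fix a finite ordered set of *colours* and a positive integer $a_c$ for each colour $c$. Colours will label layers and data sets. For an integer $m\ge1$ put

$$
N=m|G|,\qquad I_c=\{1,\dots,a_cm\}\times G .
$$

The first coordinate of an index is its *channel*, and $G$ acts on the second by left multiplication. We write $\circ$ for the entrywise product and $\Pi$ for the projection that subtracts from a vector the mean of its coordinates. A *bridge* of a connected multigraph is an edge whose removal disconnects it.

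**Tied and Free Matrices.** A matrix has *type* $(c,c')$ if it is indexed by $I_c\times I_{c'}$. We always require $c\ne c'$. It is equivariant exactly when it is a group convolution,

$$
A_{(\alpha,g),(\beta,h)}=w_{\alpha\beta}(g^{-1}h).
$$

A *tied* Gaussian matrix has this form with independent standard normal coefficients $w_{\alpha\beta}(g)$. A *free* Gaussian matrix has independent standard normal entries. Constants $C$ never depend on $G$, on $m$, or on which matrices are tied.

## 4 Diagrams over a Group

### 4.1 Setup

**Arrows.** In this section every colour has $m$ channels. The orbit of a pair of indices $((\alpha,g),(\beta,h))$ is described by the *arrow* $(\alpha,g^{-1}h,\beta)$. There are $mN$ arrows. They compose by $(\alpha,g,\beta)(\beta,h,\beta')=(\alpha,gh,\beta')$. The inverse of $(\alpha,g,\beta)$ is $(\beta,g^{-1},\alpha)$, and the identities are the arrows $(\alpha,1,\alpha)$.

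**Diagrams.** A *diagram* is a finite connected multigraph, with loops allowed, in which each edge has a type $(c,c')$ with $c<c'$. The half-edges at a node are its *legs*. When an arrow is assigned to every edge, each node receives a weight according to its kind.

- At a *copy node* all legs have the same type. The weight is $1$ if they carry the same arrow and $0$ otherwise. A copy node without legs has weight $mN$.
- A *product node* with $k\ge2$ legs has a cyclic word in which each leg occurs once, with exponent $\pm1$. Read a letter of type $(c,c')$ as a step from $c$ to $c'$, and its inverse as the step back. The word must then be a closed walk on the colours. The weight is $N^{1-k/2}$ if the word composes to an identity and $0$ otherwise.

The *value* $V_{m,G}(D)$ is the product of the weights, summed over all assignments. Put $\zeta_G(D)=V_{1,G}(D)/|G|$.

**Moves.** The following operations preserve the value and create no bridges.

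- **(M1)** Fuse two distinct nodes of the same kind along an edge $u$. For product nodes, rotate or invert the words into the forms $Pu$ and $u^{-1}Q$, and replace them by $PQ$.
- **(M2)** Delete a loop at a copy node.
- **(M3)** At a product node with more than two legs, delete a loop whose letters are adjacent and mutually inverse.
- **(M4)** Change the kind of a node with two legs.

For (M3), the source channel of the first letter is fixed by the rest of the word, so the loop has $N$ possible values. This matches the change in $N^{1-k/2}$. For (M4), the closed walk condition forces a word of length two to have the form $gh^{-1}$.

Call $D$ *reducible* if these moves can turn it into a single copy node without legs. This property involves neither $G$ nor $m$.

### 4.2 Commutativity and the Structure of Diagrams

**Lemma 1.** Let $D$ be a diagram without bridges.

1. If $D$ is reducible, then $V_{m,G}(D)=mN$ for all $m$ and $G$. Otherwise $\zeta_G(D)\le\sqrt{\operatorname{cp}(G)}$ for all $G$.
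2. Either $\zeta_G(D)=1$ for all abelian $G$, or $\zeta_G(D)\le\sqrt{\iota(G)}$ for all abelian $G$.

A diagram counts the solutions of a system of equations in $G$, and one might expect any identity satisfied by the group to affect the count. Lemma 1 says that a single number controls every diagram that is not reducible.

**Example 2.** Take one product node, all of whose edges are loops. The word $u_1^{-1}u_2u_1^{-1}u_2$ is a square, so $\zeta_G=\iota(G)$. The word $u_1^{-1}u_2u_3^{-1}u_1u_2^{-1}u_3$ is the commutator of $u_1^{-1}u_2$ and $u_3^{-1}u_1$, so $\zeta_G=\operatorname{cp}(G)$.

The proof uses the following estimate. In it $m=1$, so arrows are group elements. Types are ignored, and words may also contain constants from $G$, which do not count as legs.

**Lemma 3.** Cut one edge of a bridgeless diagram, and let $K(g,h)$ be the value when its two ends are assigned $g$ and $h$. Then

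$$
K(g,h)\le1\qquad\text{and}\qquad\sum_{g,h}K(g,h)\le|G| .
$$

*Proof.* Insert two copy nodes $x,y$ into the chosen edge, so that the cut lies between them.

We first reverse (M1) until every node has at most three legs. At a node with at least four legs, move two consecutive legs to a new node, joined to the old one by a new edge. For a copy node use any cyclic order. No old edge becomes a bridge. To control the new edge, partition the legs according to the component they enter when the node is deleted, counting each loop as a component. Each part has at least two legs, because there are no bridges. The new edge is therefore a bridge only if the chosen pair is one of the parts. Of two overlapping consecutive pairs, at least one is not a part, and we choose that one.

The resulting graph is bridgeless with maximum degree at most three, so it has no loops and no cut vertices. By Lemma 14, its nodes can be ordered from $x$ to $y$ so that every other node has $i\ge1$ edges to earlier nodes and $o\ge1$ edges to later nodes.

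Fix $g$ at $x$ and assign the edges in this order. A copy node allows at most one choice for its later edges. A product node allows $|G|^{o-1}$ choices and has weight $|G|^{1-(i+o)/2}$. Hence

$$
\sum_hK(g,h)\le|G|^{\rho},\qquad \rho=\sum_{\text{product nodes}}\frac{o-i}2 .
$$

The reverse order gives $\sum_gK(g,h)\le|G|^{-\rho}$. So either all row sums or all column sums of $K$ are at most $1$, which proves both claims. $\square$

*Proof of Lemma 1.* The reducible case is immediate. Suppose that $D$ is not reducible. Apply (M1)–(M3) for as long as possible, using (M4) whenever it enables one of them. This terminates, since each of (M1)–(M3) removes an edge. At the end every node has at least three legs, copy nodes have no loops, and every non-loop edge joins a copy node to a product node. Take $m=1$.

*Case 1: some product node has at most two non-loop legs.* It has zero or two, since a single one would be a bridge, and it has at least one loop. Fix the values on the non-loop legs. Let $t$ be the probability that the word equals $1$ when the loops are independent and uniform. We claim that $t\le\sqrt{\operatorname{cp}(G)}$.

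Suppose some loop occurs twice with the same exponent, or two loops interlace in the cyclic word. Then the claim follows from Lemma 13 after conditioning on the other loops.

Suppose neither happens. Each loop divides the word into two arcs, one of which has at most one non-loop letter. Take the shortest such arc over all loops. It contains no loop letter, because the partner of that letter would lie in the same arc and give a shorter one. It is not empty, because (M3) does not apply. So the word contains $ugu^{-1}$ for letters $u$ and $g$. Then $g$ starts and ends at the same colour, which is impossible. This proves the claim.

With no non-loop legs, $V_{1,G}(D)=|G|t$. With two, remove the node and join its two edges. The new diagram is bridgeless, and Lemma 3 applied to the joined edge gives

$$
V_{1,G}(D)=\sum_{g,h}t(g,h)K(g,h)\le|G|\sqrt{\operatorname{cp}(G)} .
$$

*Case 2: every node has at least three non-loop legs.* By Lemma 14, some non-loop edge can be deleted leaving a connected bridgeless graph. Fix its value to be $g$. At its product node, $g$ becomes a constant in the word. The weight of this node is $|G|^{-1/2}$ times that of a product node with one leg fewer. At its copy node, the effect is to force one remaining edge to equal $g$. Applying Lemma 3 to that edge,

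$$
V_{1,G}(D)\le\sum_g|G|^{-1/2}=|G|^{1/2}\le|G|\sqrt{\operatorname{cp}(G)} .
$$

This proves part 1.

For part 2, take $m=1$ and $G$ abelian. Then (M3) is valid without the adjacency requirement. After this stronger move a word need not be a closed walk, but it still enters each colour as often as it leaves it, which suffices for (M4). If the stronger moves reduce $D$, then $\zeta_G(D)=1$. Otherwise repeat the argument above. In Case 1 every remaining loop occurs twice with the same exponent, so $t\le\iota(G)$. In Case 2, $\zeta_G(D)\le|G|^{-1/2}$. Both bounds are at most $\sqrt{\iota(G)}$. $\square$

## 5 Matrix Programs

A *program* is a fixed finite list of matrices, each with a type. Each is obtained from earlier ones by one of the following steps.

- **(P1)** Draw a new independent Gaussian matrix, either tied or free.
- **(P2)** Take a transpose or a linear combination.
- **(P3)** Form a product $N^{-(k-1)/2}A_1\cdots A_k$.
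- **(P4)** Form $\psi(A_1,\dots,A_k)\Pi$, where $\psi:\mathbb R^k\to\mathbb R$ acts entrywise and is locally Lipschitz with polynomially bounded gradient.
- **(P5)** Apply an odd Lipschitz function to the singular values of $A_1/\sqrt N$, and multiply by $\sqrt N$.

A program is *polynomial* if it does not use (P5) and every $\psi$ is a polynomial. The *idealisation* of a program omits $\Pi$ from (P4) and instead subtracts the expectation after every step. We write $A^\circ$ for the idealised version of $A$.

If every $\psi$ is odd, the idealisation is simply the program with $\Pi$ omitted. To see this, negate every Gaussian matrix whose type contains a given colour. This preserves the joint law and negates every later matrix whose type contains that colour. Hence all the expectations vanish.

### 5.1 Polynomial Programs

**Proposition 4.** Let $A$ be a matrix of a polynomial program. There is a number $r$, independent of $G$, $m$ and the choice of tied matrices, such that

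$$
\left|N^{-2}\,\mathbb E\|A^\circ\|_F^2-r\right|\le C\sqrt{\operatorname{cp}(G)/m}.
$$

If every $\psi$ is odd, the bound improves to $C\sqrt{\operatorname{cp}(G)}/m$. If $m$ is fixed and all Gaussian matrices are tied, then $N^{-2}\mathbb E\|A^\circ\|_F^2$ has a limit as $\iota(G)\to0$ through abelian groups.

*Proof.* By linearity it suffices to study $N^{-2}\mathbb E\sum_{i,j}B_{ij}B'_{ij}$, where $B$ and $B'$ are expression trees. Their leaves are Gaussian matrices, and their internal operations are matrix products and entrywise products, each followed by subtraction of the expectation. Write out all the products, and let $v$ be the number of summation indices, including $i$ and $j$. The normalising factor is $N^{-v/2-1}$.

Wick's formula gives a sum over pairings $\omega$ of the leaves, in which paired leaves are occurrences of the same Gaussian matrix. Each pairing defines a diagram $D_\omega$. Its edges are the occurrences of matrices in the trees. Matrix products are product nodes, with transposes recorded as inverse letters. Entrywise products, pairs of leaves and the final inner product are copy nodes.

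*Bridges cancel.* An edge is a bridge exactly when the leaves below it are paired among themselves. Expand each subtraction of an expectation into its two terms. Choosing the expectation on a set $U$ of edges contributes the sign $(-1)^{|U|}$, and restricts the sum to pairings for which every edge of $U$ is a bridge. Summing over $U$ leaves precisely the pairings without bridges.

*The contribution of a pairing.* For each pair of leaves, identify the two row indices and identify the two column indices. Suppose this leaves $q$ classes of indices. Put $\delta=v/2+1-q$, and let $\kappa$ be the product of the numbers $a_c$ over the classes.

Call an assignment of the indices *trivial* if it is constant on classes, and *admissible* if paired entries lie in the same $G$-orbit. The covariance of two entries is the indicator that their positions are equal for a free matrix, and that they share an orbit for a tied matrix. So every trivial assignment contributes $1$, and only admissible assignments contribute.

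An assignment is admissible when its channels are constant on classes and its group coordinates solve a system of equations that does not involve $m$. When all $a_c=1$, admissible assignments correspond $|G|$-to-one to assignments of arrows with non-zero weight in $D_\omega$. Indeed, once a representative $(i,j)$ of the outer arrow is chosen, the arrows determine all the other indices down the trees. It follows that the normalised number of admissible assignments is $\kappa m^{-\delta}\zeta_G(D_\omega)$, and that

$$
V_{m,G}(D_\omega)/(mN)=m^{-\delta}\zeta_G(D_\omega). \tag{1}
$$

The contribution $c_\omega$ therefore satisfies

$$
\kappa N^{-\delta}\le c_\omega\le\kappa m^{-\delta}\zeta_G(D_\omega). \tag{2}
$$

The left side is attained when all matrices are free, and the right side when all are tied.

If $D_\omega$ is reducible, Lemma 1 and (1) give $\delta=0$ and $\zeta_G=1$. Thus $c_\omega=\kappa$, whichever matrices are tied. These terms define $r$.

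If $D_\omega$ is not reducible, then $|G|^{-\delta}\le\zeta_G\le\sqrt{\operatorname{cp}(G)}$ for every $G$. Taking a non-abelian group shows that $\delta>0$. Hence $\delta\ge1/2$ and $c_\omega\le\kappa\sqrt{\operatorname{cp}(G)/m}$. If every entrywise product has an odd number of factors, then $v$ has the parity of the number of leaves, which is even. In that case $\delta\ge1$.

The last assertion follows from the right side of (2) and part 2 of Lemma 1. $\square$

### 5.2 General Programs

Passing beyond polynomials requires some care. The operator norm of a tied matrix divided by $\sqrt N$ need not stay bounded as the group grows, and neither does its largest entry. The approximation must nevertheless be uniform in the group.

**Proposition 5.** Let $A$ be a matrix of a program. The following hold uniformly in $G$, $m$ and the choice of tied matrices.

1. For each $\varepsilon>0$ there is a matrix $P$ of a polynomial program, built on the same Gaussian matrices, with $N^{-2}\mathbb E\|A-P\|_F^2\le\varepsilon^2$.
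2. $N^{-2}\mathbb E\|A-A^\circ\|_F^2\to0$ as $N\to\infty$.
3. $\operatorname{Var}(N^{-1}\|A\|_F)\to0$ as $N\to\infty$.

The proof is in Appendix B.

**Theorem 6.** Let $A$ be a matrix of a program.

1. There is a number $r$ such that $N^{-2}\|A\|_F^2\to r$ in $L^1$ whenever $\operatorname{cp}(G)/m\to0$, whichever Gaussian matrices are tied.
2. If $m$ is fixed and all Gaussian matrices are tied, there is a number $r_m$ such that $N^{-2}\|A\|_F^2\to r_m$ in $L^1$ whenever $\iota(G)\to0$ through abelian groups.

The same limits hold for $A^\circ$.

*Proof.* In both cases $N\to\infty$. Let $Q=N^{-1}\|A\|_F$. Choose $P$ from part 1 of Proposition 5, and apply part 2 and Proposition 4 to it. Every limit point of $(\mathbb EQ^2)^{1/2}$ then lies within $\varepsilon$ of a number that does not depend on the sequence. As $\varepsilon$ is arbitrary, there is a common limit. By part 3, $Q$ converges to it in $L^2$, so $Q^2$ converges in $L^1$. Part 2 transfers the conclusion to $A^\circ$. $\square$

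## 6 Generalisation Benefit from Group Convolutions

### 6.1 Deep Networks

Give the layers of a network distinct colours $0,\dots,L$, where $L\ge1$. For a row vector $x\in\mathbb R^{I_0}$, define

$$
h^0=x,\qquad z^l=h^{l-1}w^l,\qquad h^l=\sigma(z^l\Pi)\Pi,\qquad f(x)=z^L .
$$

The activation $\sigma$ is twice continuously differentiable with $\sigma''$ polynomially bounded. Examples are GELU, SiLU, softplus and $\tanh$. The mean is subtracted before and after the activation. This may be omitted if all activations in the problem are odd.

The target $f^*$ is another such network with the same input and output spaces. It has its own depth, activation and hidden colours, and its weights are independent tied Gaussian matrices divided by $\sqrt N$. Thus $f^*$ is equivariant. Examples are drawn independently according to

$$
x\sim\mathcal N(0,I),\qquad y=f^*(x)+\xi,\qquad \xi\sim\mathcal N(0,\sigma_\xi^2I),
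$$

with $\xi$ independent of $x$. The test risk, in excess of the noise, is

$$
R(f)=|I_L|^{-1}\,\mathbb E_x\|f(x)-f^*(x)\|_2^2 .
$$

Each learner takes $T$ steps of gradient descent, with learning rate $\gamma$, on the average of $\frac12\|f(x)-y\|_2^2$ over its training set. Let $n=am$ for a fixed positive integer $a$.

- The **equivariant** learner has $n$ examples. Its initial weights are tied Gaussian matrices divided by $\sqrt N$. Each gradient is averaged over $G$ to project it onto the convolutions, as in Elesedy and Zaidi (2021, Section 7.2). This is gradient descent on the filter coefficients with learning rate $\gamma/|G|$.
- The **augmented** learner has the $n|G|$ pairs $(gx_i,gy_i)$. Its initial weights are free Gaussian matrices divided by $\sqrt N$, and its updates are unconstrained.
- The **independent** learner is the same unconstrained network, trained on $n|G|$ independent examples.

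Their final risks are $R_{\rm eq}$, $R_{\rm aug}$ and $R_{\rm iid}$.

**Theorem 7.** Fix the depths, the activations, the ratios $a_c$ and $a$, and $\sigma_\xi,\gamma,T$. There is a number $R_\infty$ such that, along every sequence of pairs $(G,m)$ with $\operatorname{cp}(G)/m\to0$,

$$
R_{\rm eq}\to R_\infty,\qquad R_{\rm aug}\to R_\infty,\qquad R_{\rm iid}\to R_\infty\qquad\text{in }L^1 .
$$

If the activations are odd polynomials and $\Pi$ is omitted, then for all $G$ and $m$ each expected risk is within $C\sqrt{\operatorname{cp}(G)}/m$ of $R_\infty$.

The condition can be met through either of its two factors. We illustrate both before giving the proof.

**Example 8 (One channel, one example).** Take $m=n=1$ and all $a_c=1$. The symmetric group $S_k$ has $\operatorname{cp}(S_k)=p(k)/k!\to0$, where $p(k)$ counts the partitions of $k$. So a one-channel network over $S_k$, trained on a single example, has the same limiting risk as a fully connected network of width $k!$ trained on $k!$ independent examples. The corresponding statement holds for the affine group of $\mathbb F_q$, for which $\operatorname{cp}=1/(q-1)$, and for the powers $H^k$ of any fixed non-abelian group.

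**Example 9 (Images).** Let $G$ be the translation group of a periodic grid, with or without rotations and reflections. Since $\operatorname{cp}(G)\le1$, the theorem applies as soon as $m\to\infty$. The number of channels may grow arbitrarily slowly compared with the size of the image.

*Proof of Theorem 7.* Give the training set its own colour, with ratio $a$. Stack the $n|G|$ inputs as the rows of $X$, and the standardised noise vectors as the rows of $\Xi$. For the independent learner these are free Gaussian matrices. For the augmented learner,

$$
X_{(i,g),(\beta,h)}=(gx_i)(\beta,h)=x_i(\beta,g^{-1}h),
$$

so $X$ is tied, as is $\Xi$. In both cases the labels are $Y=f^*(X)+\sigma_\xi\Xi$, where networks act on rows. For the augmented learner this uses the equivariance of $f^*$.

When the weights are equivariant, the gradient at $(gx,gy)$ is the $g$-translate of the gradient at $(x,y)$. The projected gradient is therefore the gradient on the augmented data. So the equivariant learner is the augmented learner started from tied weights.

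Put $W^l=\sqrt Nw^l$. For all three learners, one step is

$$
\begin{aligned}
&H^0=X,\qquad Z^l=N^{-1/2}H^{l-1}W^l,\qquad H^l=\sigma(Z^l\Pi)\Pi,\\
&\Delta^L=Z^L-Y,\qquad \Delta^l=\Big[\sigma'(Z^l\Pi)\circ\big(N^{-1/2}\Delta^{l+1}(W^{l+1})^\top\Pi\big)\Big]\Pi,\\
&W^l\leftarrow W^l-\frac\gamma a\,N^{-1/2}(H^{l-1})^\top\Delta^l .
\end{aligned}
$$

Every matrix here has distinct row and column colours. The three learners thus run the same program and differ only in which Gaussian matrices are tied.

Finally draw a tied Gaussian test matrix $X'$ whose rows have a new colour of ratio $1$. Put $A=f(X')-f^*(X')$, where $f$ is the trained network. Each row of $X'$ is standard normal, so

$$
R(f)=a_L^{-1}\,\mathbb E_{X'}\big[N^{-2}\|A\|_F^2\big].
$$

Theorem 6 and Jensen's inequality give the convergence. If the activations are odd and $\Pi$ is omitted, then $(z,u)\mapsto\sigma'(z)u$ is also odd, and the learners run the idealised program. Theorem 6 still applies, and Proposition 4 gives the rate in the polynomial case. $\square$

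The proof uses only that training is a program. It therefore also covers momentum, weight decay and a last layer fitted by ridge regression. For the last of these, apply (P5) with $s\mapsto s/(s^2+\lambda)$, where $\lambda>0$.

### 6.2 Necessity of the Condition

**Theorem 10.** Suppose that $m|G|\to\infty$ but $\operatorname{cp}(G)/m\not\to0$. Take a linear target and a linear learner, each with one layer, with all ratios equal to $1$, no noise and $T=2$. Then $\mathbb ER_{\rm eq}-\mathbb ER_{\rm iid}\not\to0$ for all but at most four learning rates.

*Proof.* Let $\theta$ be the target weights, let $w_t$ be the learner's weights after $t$ steps, and put $S=X^\top X/N$. Each step multiplies $w_t-\theta$ by $I-\gamma S$. For both learners, $w_0-\theta$ is independent of $S$ and $\mathbb E(w_0-\theta)(w_0-\theta)^\top=2I$. Hence

$$
\mathbb ER=2N^{-1}\,\mathbb E\operatorname{Tr}\big[(I-\gamma S)^{2T}\big]. \tag{3}
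$$

For $T=2$ this is a polynomial of degree four in $\gamma$. If the difference of risks tended to zero at five learning rates, so would the difference between the tied and free values of $N^{-1}\mathbb E\operatorname{Tr}S^3$.

Expand this trace by Wick's formula. As in (2), each pairing contributes $m^{-\delta}\zeta_G-N^{-\delta}\ge0$ to the difference. The pairing of opposite factors gives the commutator word of Example 2, with $v=6$, $q=2$ and $\delta=2$. The difference is therefore at least

$$
\big(\operatorname{cp}(G)-|G|^{-2}\big)/m^2 .
$$

Along a subsequence, $\operatorname{cp}(G)/m\ge\varepsilon>0$. There $m\le1/\varepsilon$, $\operatorname{cp}(G)\ge\varepsilon$ and $|G|\to\infty$, so this lower bound stays away from zero. $\square$

With $T=1$, equation (3) and the other word of Example 2 give exactly

$$
\mathbb ER_{\rm eq}-\mathbb ER_{\rm iid}=2\gamma^2\,\frac{\iota(G)-|G|^{-1}}m .
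$$

For $G=\mathrm{SL}_2(\mathbb F_{2^k})$ we have $\iota(G)\sim\sqrt{\operatorname{cp}(G)}\sim2^{-k}$, so the rate in Theorem 7 is attained. With $n=am$ in the same one-step problem, $R_\infty=2(1-\gamma)^2+2\gamma^2/a$. This depends on $a$, so the factor $|G|$ cannot be replaced by another constant multiple of $|G|$.

### 6.3 Abelian Groups

Translation groups with a fixed number of channels fall outside Theorem 7. They have a limit of their own.

**Theorem 11.** In the setting of Theorem 7, fix $m$ as well. There is a number $R^{\rm ab}_m$ such that $R_{\rm eq}\to R^{\rm ab}_m$ in $L^1$ along every sequence of abelian groups with $\iota(G)\to0$.

*Proof.* For the equivariant learner, every Gaussian matrix in the proof of Theorem 7 is tied. Apply part 2 of Theorem 6. $\square$

A periodic grid of dimension $b$ has $\iota(G)\le2^b/|G|$. Long signals, large images and large volumes therefore share one limiting learning curve. By Theorem 10, it generally differs from $R_\infty$. The next example shows that a commutative symmetry can move the risk in either direction.

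**Example 12 (Ridge regression from one example).** Take one linear layer, one channel, one example and $\sigma_\xi=1$. Use the estimator $w=(X^\top X+NI)^{-1}X^\top Y$. Adding its bias and variance gives

$$
\mathbb ER=N^{-1}\,\mathbb E\operatorname{Tr}(I+S)^{-1}.
$$

For abelian $G$, the eigenvalues of $S$ are the squared moduli of the normalised Fourier coefficients of the input. They are exponential for non-real characters and $\chi_1^2$ for real characters. For independent examples, their distribution converges to the Marchenko–Pastur law. With Theorem 6 this gives the following limits.

| Training data | Limiting expected risk |
|---|---|
| One orbit of a large cyclic group | $\int_0^\infty e^{-s}(1+s)^{-1}\,ds\approx0.596$ |
| $N$ independent examples | $(\sqrt5-1)/2\approx0.618$ |
| One orbit, with $\operatorname{cp}(G)\to0$ | $(\sqrt5-1)/2\approx0.618$ |
| One orbit of $(\mathbb Z/2)^k$ | $\mathbb E(1+\chi_1^2)^{-1}\approx0.656$ |

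## 7 Open Questions

**Local Filters.** Our filters are supported on the whole group. For filters supported on a small subset, a layer has far fewer parameters and the balance between channels and examples changes. What replaces $\operatorname{cp}(G)/m$ in that setting?

**Long Training and Other Targets.** Theorem 7 concerns a fixed number of steps, smooth activations and a target with Gaussian weights. We have not proved that the equivalence persists when the number of steps grows with $N$, for ReLU, or for a prescribed deterministic target. The first of these seems the most interesting, because the discrepancy in Proposition 4 could be amplified over a long trajectory.

## A Useful Facts

### A.1 Equations in Groups

**Lemma 13.** Let $u,u'$ be independent and uniform in $G$, and fix $g_1,\dots,g_4\in G$. Then

$$
\mathbb P(ug_1ug_2=1)\le\sqrt{\operatorname{cp}(G)},\qquad
\mathbb P(ug_1u'g_2u^{-1}g_3u'^{-1}g_4=1)\le\operatorname{cp}(G).
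$$

If $G$ is abelian, the first probability is at most $\iota(G)$.

*Proof.* We use standard character theory (Isaacs, 1976). There are $\operatorname{cp}(G)|G|$ irreducible characters $\chi$, and their degrees satisfy $\sum d_\chi^2=|G|$.

The first equation prescribes the square of the uniform element $ug_1$. By the Frobenius–Schur formula, an element $h$ has $\sum_\chi\nu_\chi\chi(h)$ square roots, where $\nu_\chi\in\{0,\pm1\}$. This is at most $\sum d_\chi\le|G|\sqrt{\operatorname{cp}(G)}$. In an abelian group squaring is a homomorphism, so the number of roots is at most $\iota(G)|G|$.

For the second equation, write the indicator of the identity as $|G|^{-1}\sum d_\chi\chi$. Schur's lemma gives $\mathbb E_u\chi(ugu^{-1}h)=\chi(g)\chi(h)/d_\chi$. The probability is therefore

$$
|G|^{-1}\sum_\chi\mathbb E_{u'}\big[\chi(g_1u'g_2)\,\chi(g_3u'^{-1}g_4)\big].
$$

Each expectation has modulus at most $1$, by Cauchy–Schwarz and orthonormality of characters. $\square$

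### A.2 Graphs

**Lemma 14.**

1. (Lempel et al., 1967.) Let $xy$ be an edge of a connected graph without cut vertices. The vertices can be ordered from $x$ to $y$ so that every other vertex has an earlier neighbour and a later neighbour.
2. A connected, loopless, bridgeless multigraph of minimum degree at least three has an edge whose deletion leaves it connected and bridgeless.

For part 2, recall that a connected bridgeless multigraph is built from a cycle by successively attaching paths or cycles, and is bridgeless at every stage (Robbins, 1939). Internal vertices of the last attachment would have degree two, so that attachment is a single edge.

### A.3 Concentration

We use Gaussian concentration and the usual net argument (Vershynin, 2018). Let $M$ be a centred $p\times q$ matrix, real or complex, that is a $\Lambda$-Lipschitz function of a standard Gaussian vector in the Frobenius norm. For $s\ge1$,

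$$
\mathbb P(|M_{ij}|>C\Lambda s)\le Ce^{-s^2},\qquad
\mathbb P\big(\|M\|_{\rm op}>C\Lambda(\sqrt{p+q}+s)\big)\le Ce^{-s^2}. \tag{4}
$$

Applying an odd $\Lambda$-Lipschitz function to singular values is $\Lambda$-Lipschitz in the Frobenius norm. To see this, pass to symmetric dilations $H,H'$, with eigenpairs $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$, and use

$$
\|\psi(H)-\psi(H')\|_F^2=\sum_{i,j}(\psi(\lambda_i)-\psi(\lambda'_j))^2\langle e_i,e'_j\rangle^2 .
$$

## B Additional Proofs

### B.1 Uniform Moment Bounds

Let $\lambda_i(A)$ be the singular values of $A/\sqrt N$. For $p\ge2$ define

$$
\|A\|_p^p=N^{-2}\,\mathbb E\sum_{i,j}|A_{ij}|^p,\qquad
\|A\|_{(p)}^p=N^{-1}\,\mathbb E\sum_i\lambda_i(A)^p .
$$

These norms agree at $p=2$.

Every matrix below is a function of the Gaussian matrices that commutes with permutations of each $I_c$. The law of the Gaussian matrices is invariant under channel permutations and right translations, separately for each colour. These act transitively on $I_c$, so all entries of a matrix have the same mean.

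Call $A$ *$\Lambda$-regular* if it is a $\Lambda$-Lipschitz function of the Gaussian matrices in the Frobenius norm, and this common mean has modulus at most $\Lambda/\sqrt N$.

**Lemma 15.** If $A$ is $\Lambda$-regular and $s\ge1$, then

$$
\mathbb P(|A_{ij}|>C\Lambda s)\le Ce^{-s^2},\qquad
N^{-1}\,\mathbb E\,\#\{i:\lambda_i(A)>C\Lambda s\}\le Ce^{-s^2}.
$$

In particular, $\|A\|_p+\|A\|_{(p)}\le C_p\Lambda$.

*Proof.* Let $B$ be the conditional expectation of $A$ given the tied matrices, and write

$$
A=(A-B)+(B-\mathbb EA)+\mathbb EA .
$$

The last term has entries at most $\Lambda$ and operator norm at most $C\Lambda\sqrt N$. Conditionally on the tied matrices, (4) applies to $A-B$.

The middle term is equivariant, because $G$ fixes the tied matrices and preserves the law of the free ones. Let $b(g)$ be its matrix of filter coefficients at $g$. For any equivariant matrix, the Frobenius norm is $\sqrt{|G|}$ times the Euclidean norm of the filter. So $b$ is a centred $\Lambda$-Lipschitz function of the independent tied coefficients, and (4) bounds its entries.

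By the Fourier transform, the middle term is unitarily equivalent to a direct sum with $d_\pi$ copies of $\sum_gb(g)\otimes\pi(g)$ for each irreducible representation $\pi$ of dimension $d_\pi$. This block has $O(md_\pi)$ rows and columns and is $\Lambda\sqrt{|G|/d_\pi}$-Lipschitz. By (4), except with probability $Ce^{-s^2}$, its operator norm is at most

$$
C\Lambda\sqrt{|G|/d_\pi}\,\big(\sqrt{md_\pi}+s\big)\le 2C\Lambda s\sqrt N .
$$

Its copies account for $O(md_\pi^2)$ singular values, and $\sum_\pi md_\pi^2=N$. Summing over $\pi$ and applying Weyl's inequality completes the proof. $\square$

Consider a family of matrices indexed by $G$, $m$, the choice of tied matrices and possibly other parameters. Call it *tame* if, for one constant $C$ and every integer $s\ge1$, each member $A$ has an $e^{Cs}$-regular approximation $A^{[s]}$ with

$$
\|A-A^{[s]}\|_2\le e^{Cs-s^2/C}.
$$

**Lemma 16.** A tame family is bounded in $\|\cdot\|_p$ and $\|\cdot\|_{(p)}$ for every $p\ge2$. Each of (P2)–(P5), and each idealised step, maps tame families to tame families and is uniformly continuous on them in $\|\cdot\|_2$.

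*Proof.* Let $\|\cdot\|_*$ be either norm of order $p$. By Lemma 15, the corresponding norm of order $2p$ of $A^{[s+1]}-A^{[s]}$ is at most $C_pe^{Cs}$. Interpolating with its $2$-norm and summing over $s$ gives

$$
\|A\|_*\le C_p,\qquad\|A-A^{[s]}\|_*\le e^{C_ps-s^2/C_p}. \tag{5}
$$

Each step $F$ satisfies, for some $p$ and $k$,

$$
\|F(A)-F(B)\|_2\le C\big(1+\|A\|_*+\|B\|_*\big)^k\|A-B\|_* . \tag{6}
$$

Here the norm of a tuple is the sum of the norms. For (P4) this is Hölder's inequality on entries. For (P3) it follows by telescoping and Hölder's inequality for singular values. Steps (P2) and (P5) are Lipschitz, and both forms of centring contract $\|\cdot\|_2$. Uniform continuity now follows by interpolating $\|A-B\|_*$ between orders $2$ and $2p$.

To prove tameness, clip each input $A^{[s]}$ at level $C'se^{Cs}$, with $C'$ large, and then apply $F$. For (P4) clip the entries, and for (P3) and (P5) clip the values $\lambda_i$. No clipping is needed for (P2). Clipping is $1$-Lipschitz, so the output is $e^{C''s}$-Lipschitz. Its mean vanishes if the step includes centring. For (P3) and (P5) its operator norm is at most $e^{C''s}\sqrt N$, which gives the required bound on the mean.

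By Lemma 15, the clipping error is at most $e^{C_ps-s^2/C_p}$ in the norm used in (6). Equations (5) and (6) give the required error for the output. $\square$

Gaussian matrices are $1$-regular. Hence every matrix of a program, or of its idealisation, forms a tame family.

### B.2 Proof of Proposition 5

**Part 1.** Run the clipping construction of Lemma 16 through the whole program, with one large fixed $s$. This changes the output by at most $\varepsilon/2$ in $\|\cdot\|_2$. The result is a program in which every matrix is regular with a uniform constant, and every function in (P4) or (P5) is bounded and Lipschitz. We replace these functions by polynomials, working from the last step to the first.

Consider a step with function $\psi$, and suppose that all later steps are already polynomial. Its inputs have not been changed, so they are regular. Let $\psi_j\to\psi$ locally uniformly, with

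$$
|\psi_j(x)|+|\nabla\psi_j(x)|\le Ce^{C|x|} \tag{7}
$$

for one constant $C$. For (P5), take the $\psi_j$ odd.

The Gaussian tails in Lemma 15 show that the outputs of the modified step converge in $\|\cdot\|_2$ to the original output, uniformly in $G$, $m$ and the tying. They also form a tame family, uniformly in $j$. Indeed, clipping the inputs at level $C's$ gives an $e^{C''s}$-regular approximation, and (7) and Lemma 15 bound its error by $e^{C''s-s^2/C''}$. Applying Lemma 16 to the later steps shows that the final outputs converge uniformly too.

We use this observation twice. First, approximate $\psi$ locally uniformly by trigonometric polynomials that are uniformly bounded and uniformly Lipschitz. To obtain them, multiply $\psi$ by an even Lipschitz cutoff on a large ball, extend periodically, and take Fejér means. Second, fix one such trigonometric polynomial and use its Taylor polynomials, which satisfy (7). Both approximations preserve oddness.

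An odd polynomial in (P5) is a linear combination of the products $N^{-k}A_1(A_1^\top A_1)^k$, so it can be written with (P2) and (P3). The step has now been made polynomial at arbitrarily small cost. Repeating for the finitely many earlier steps proves part 1.

**Part 2.** A tame family of matrices $B$ of rank at most one satisfies

$$
\|B\|_2^2=N^{-1}\mathbb E\lambda_1(B)^2\le N^{-1/2}\|B\|_{(4)}^2\le CN^{-1/2}.
$$

On the same tame inputs, a step and its idealisation give tame outputs. Their difference is constant along each row, so it has rank at most one. It therefore tends to zero in $\|\cdot\|_2$. The claim follows by induction along the program, using the uniform continuity in Lemma 16.

**Part 3.** If $A$ is $\Lambda$-regular, then $N^{-1}\|A\|_F$ is a $\Lambda\sqrt{|G|}/N$-Lipschitz function of the independent Gaussian coefficients. By the Gaussian Poincaré inequality, its variance is at most $\Lambda^2/N$. In general, apply this to $A^{[s]}$, and let $N\to\infty$ and then $s\to\infty$. $\square$
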